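# A High-Dimensional GAN That Learns Any Bounded Latent Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that simultaneous stochastic gradient descent/ascent can train a GAN to learn a nonparametric family of high-dimensional distributions from nearly the optimal number of samples. The data consist of a signal, with an arbitrary law on a ball of fixed radius in $\mathbb R^n$, plus Gaussian noise. For every $\varepsilon>0$, all large $n$ and any initial feature weights, every iterate after $O(n\log n/\varepsilon^4)$ steps is within expected total variation distance $\varepsilon$ of the data law. Each step uses one real sample, and any estimator needs $\Omega(n/\varepsilon^4)$ samples. The key is to train the generator faster than the discriminator. The discriminator then finds and keeps the signal directions, while the background noise makes the generator fit the whole distribution along them. A slow generator has no such guarantee: if it starts with the correct mean and covariance, it stays frozen for at least $n^{4/3}$ steps, even when all its modes are wrong.

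## 1 Introduction

A generative adversarial network (GAN) [1] is trained by letting two players take noisy gradient steps on the same objective in opposite directions. The basic theoretical question is whether this procedure learns a high-dimensional distribution, and how much data it needs.

Much of the existing theory concerns local stability [2, 3, 4]. Wang, Hu and Lu [5] introduced a high-dimensional model whose training follows an exact ordinary differential equation (ODE), and found that background noise can stabilize its fixed points. Bond and Doğan [6, 7] extended the model to several discriminator features and to structured latent variables. These ODE limits cover $O(n)$ steps, which is too short to leave a random initialization. The accompanying stability results use a quadratic discriminator, which sees only second moments. Learning the latent distribution itself is proposed in [5] and left open.

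Global guarantees are known for particular structured families. These include Gaussians [8], outputs of one-layer networks [9, 10], two symmetric well-separated Gaussians [11], and certain hierarchical models [12]. Several of them rely on nested or layerwise training. Simultaneous updates often fail in experiments even for a mixture of two Gaussians on the line [13]. Mean-field analyses [14, 15] allow general payoffs, but they describe infinitely many particles with injected noise, and these dynamics can also oscillate [16].

In this paper, we give a global guarantee for an *arbitrary* bounded latent distribution. We keep the linear generator and the constraints of [5, 7], add a nonlinear head to the discriminator, and change the scaling of the learning rates. There are two main contributions.

- **Global learning with a fast generator.** One loop of simultaneous updates, with constant step sizes and no injected noise, learns the data law in total variation (Theorem 1). We assume no rank bound, spectral gap, separation between modes or warm start. The sample complexity is optimal in $n$ and $\varepsilon$ up to a factor $\log n$.
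- **Failure with a slow generator.** In the scaling of [5], the noise that stabilizes training also erases the features of the discriminator. Every generator with the correct first two moments then becomes a long-lived trap (Theorem 4).

To our knowledge, Theorem 1 is the first guarantee for GAN training over a nonparametric class with a sample size nearly linear in the dimension.

Our analysis draws on several earlier ideas. The discriminator turns out to imitate Oja's method, whose high-dimensional limit is derived in [17] and whose gap-free analysis is due to [18]. Reducing a mixture by principal component analysis and then matching moments is a classical strategy; see [19] and its references. We bound the cost of this reduction with a logarithmic Sobolev inequality, as in [20]. We also use the diffusion approximation of stochastic gradients [21] and the view of a generator as particles descending a kernel discrepancy [22]. Theorem 4 is related to the difficulty that online SGD has with signals carried only by higher-order terms [23].

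Section 2 defines the model. Section 3 states the learning guarantee and describes the two levels of dynamics behind it. Section 4 treats slow generators, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Formulations

**Model for the real data.** The real samples are independent copies of
$$y=x+a,\qquad x\sim\mu,\quad a\sim\mathcal N(0,I_n), \tag{1}$$
with $x$ and $a$ independent. Here $\mu$ is any probability measure on the ball $\{\|x\|\le R\}$, and $R\ge1$ is fixed. The noise variance is known and has been scaled to one. We write $p$ for the law of $y$.

The spiked model of [5] is the case $x=Uc$, where we take the latent vector $c$ to be bounded. The signal could also be the bounded output of a network of any depth and width.

Let $\Sigma=\mathbb E\,xx^\top$, and let $\Lambda_{\min}$ be its smallest nonzero eigenvalue, or zero if $\Sigma=0$. Define
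$$d_*=\min\{\operatorname{rank}\Sigma,\ e^{4R^2}\}.$$

**The GAN model.** The generator outputs
$$\tilde y=V\tilde c+\tilde a,\qquad V=[v_1,\dots,v_m]\in\mathbb R^{n\times m}, \tag{2}$$
where $\tilde c$ is a uniformly random standard basis vector and $\tilde a\sim\mathcal N(0,I_n)$. The discriminator is
$$\mathcal D(y;W,\omega)=\tfrac12\|W^\top y\|^2+\omega^\top\phi(W^\top y),\qquad W\in\mathbb R^{n\times r}. \tag{3}$$
Its first term is the quadratic discriminator of [5, 6, 7]. The second term, which we call the *head*, applies trainable weights $\omega$ to a fixed feature map $\phi:\mathbb R^r\to\mathbb R^J$.

**The training algorithm.** The game is
$$\min_{\|v_1\|=\dots=\|v_m\|=R}\ \ \max_{W^\top W=I_r,\ \omega}\ \ \mathbb E\,\mathcal D(y)-\mathbb E\,\mathcal D(\tilde y)-\tfrac\lambda2\|\omega\|^2. \tag{4}$$
At step $k$ we draw one real sample and $b$ fake samples $\tilde y_{j,i}=v_{k,j}+\tilde a_{j,i}$ from each mode $j$. Let $\mathcal L_k$ be the objective in (4) with the expectations replaced by averages over these samples. All parameters are updated simultaneously:
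$$\begin{aligned}
W_{k+1}&=\operatorname{Proj}\big(W_k+\tfrac\tau n\nabla_W\mathcal L_k\big),\\
\omega_{k+1}&=\omega_k+\tfrac\tau n\nabla_\omega\mathcal L_k,\\
V_{k+1}&=\operatorname{Proj}\big(V_k-m\gamma\,\nabla_V\mathcal L_k\big).
\end{aligned} \tag{5}$$
Here Proj returns a nearest feasible point. It maps $X$ to $X(X^\top X)^{-1/2}$ for the discriminator and rescales the columns for the generator. We take $\omega_0=0$, while $V_0$ and $W_0$ are arbitrary feasible matrices. The generated law at step $k$ is $q_k=\frac1m\sum_j\mathcal N(v_{k,j},I_n)$.

## 3 Dynamics of the GAN

Let $\bar\phi(z)=\mathbb E\,\phi(z+e)$ with $e\sim\mathcal N(0,I_r)$. Our assumptions concern only the architecture and the hyperparameters.

**(A.1)** The map $\phi$ is $C^1$, bounded, and has a bounded derivative. Moreover, $|\bar\phi(z)^\top\bar\phi(z')-e^{z^\top z'}|\le\delta$ whenever $\|z\|,\|z'\|\le R$.

**(A.2)** $0<\tau\le1$ and $r\ge32R^6/\tau^3$.

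**(A.3)** For constants $\alpha\in(0,1/4)$ and $\beta>0$,
$$\gamma=n^{-1/2+2\alpha},\qquad b=\lceil n^{3\alpha}\rceil,\qquad\lambda=\frac{2b}{\beta\gamma}.$$

Assumption (A.3) makes the generator much faster than the discriminator. The exponent $\alpha$ can be arbitrarily small, and one step costs $O(n^{1+3\alpha})$ operations.

**Example 1.** The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_\iota(z+e)=z^\iota$ for every multi-index $\iota$. The features $\mathrm{He}_\iota/\sqrt{\iota!}$ with $|\iota|\le L$ therefore give the kernel $\sum_{l\le L}(z^\top z')^l/l!$. Taking $L=O(R^2+\log(1/\delta))$ and applying a sufficiently wide smooth cutoff yields (A.1).

A frozen one-hidden-layer $\tanh$ network can also be used. Such networks are dense in Gaussian $L^2$ [24], and an $L^2$ error in $\phi$ changes $\bar\phi$ on the ball by at most $e^{R^2/2}$ times that error.

Throughout, $R,\tau,r,m,\phi,\alpha,\beta$ are fixed as $n\to\infty$. Every $o(1)$ is uniform in $\mu$, $V_0$, $W_0$ and $k$. Define
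$$\Gamma=e^{R^2}\Big(\frac4{r-1}+\frac1m\Big)+8\delta+\frac{2r}\beta\log(3R\sqrt r),\qquad N=\frac{2n\log n}{\tau\max\{\tau,\Lambda_{\min}\}}.$$

**Theorem 1.** *Under (A.1)–(A.3), for all $k\ge N$,*
$$\mathbb E\,\mathrm{TV}(p,q_k)\le\tfrac12\sqrt{(R^2+12)\,d_*\tau}+\tfrac12\sqrt\Gamma+o(1). \tag{6}$$

The bound holds for each individual iterate, with no upper limit on $k$. Up to the stated error, it excludes both mode collapse and oscillation of the generated law.

**Corollary 1.** *Let $\varepsilon\in(0,1)$ and $\bar d\ge1$. Under (A.1)–(A.3), choose*
$$\tau=\frac{\varepsilon^2}{(R^2+12)\bar d},\quad r\ge1+\frac{32e^{R^2}}{\varepsilon^2},\quad m\ge\frac{8e^{R^2}}{\varepsilon^2},\quad\delta\le\frac{\varepsilon^2}{64},\quad\beta\ge\frac{16r\log(3R\sqrt r)}{\varepsilon^2}.$$
*For all large $n$, every $\mu$ with $d_*\le\bar d$ satisfies $\mathbb E\,\mathrm{TV}(p,q_k)\le\varepsilon$ for all $k\ge N$. In particular:*

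*(i) With $\bar d=e^{4R^2}$, every law on the ball is learned from $O_R(n\log n/\varepsilon^4)$ real samples.*

*(ii) With $\bar d=d$, every spiked model of rank at most $d$ is learned from $O\big(R^2d\,n\log n/(\Lambda_{\min}\varepsilon^2)\big)$ real samples.*

As a benchmark, a standard application of Fano's method shows that (i) is optimal up to the logarithm.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. If $\varepsilon\le10^{-3}$ and $n\ge\varepsilon^{-2}$, any estimator with expected total variation error at most $\varepsilon$ for all $\mu$ on the unit ball needs at least $cn/\varepsilon^4$ samples.*

Theorem 1 follows from the next two results. Let $\Pi_k=W_kW_k^\top$. For a fixed orthogonal projection $\Pi$, let $p_\Pi$ be the law of $\Pi x+a$.

### 3.1 Macroscopic dynamics

The first result says that the discriminator finds the signal directions and keeps them.

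**Theorem 2.** *Under (A.1)–(A.3), for all $k\ge N$,*
$$\big\|\Sigma^{1/2}\,\mathbb E(I-\Pi_k)\,\Sigma^{1/2}\big\|\le(R^2+12)\tau+o(1).$$

We outline the argument. A fast generator moves all its modes into the span of $W_k$. The fake samples then exert almost no force on this span, so the real samples keep attracting it even after the generator has become accurate. A precursor is the "info-2" phase of [5], in which a relatively fast generator coexists with an informative discriminator.

Let the columns of $U\in\mathbb R^{n\times d}$ be orthonormal eigenvectors of $\Sigma$ for all eigenvalues above $\tau$, and let $\Lambda$ be the diagonal matrix of these eigenvalues. Then $d\le R^2/\tau$. The overlap $U^\top\Pi_kU$ may start at zero, where an ODE limit gives no information. We instead track
$$K_k=\Big(U^\top\Pi_kU+\frac\kappa nI\Big)^{-1},\qquad\kappa=\frac{16R^4}{\tau^2}. \tag{7}$$
This matrix obeys a *linear* drift inequality for every value of the overlap. Near zero overlap, the gradient noise of the $r$ columns supplies the required push.

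### 3.2 Microscopic dynamics

The second result says that the generator reproduces the whole distribution inside the current span.

**Theorem 3.** *Under (A.1)–(A.3), for all $k\ge n$,*
$$\mathbb E\,\mathrm{TV}(p_{\Pi_k},q_k)\le\tfrac12\sqrt\Gamma+o(1).$$

Over $O(n^{1-\alpha})$ steps, the coordinates $\theta_j\approx W_k^\top v_{k,j}$ of the modes behave like the diffusion
$$d\theta_j=-\frac{\beta m}2\,\nabla_{\theta_j}\Big\|\int\bar\phi(W_k^\top x)\,\mu(dx)-\frac1m\sum_{i}\bar\phi(\theta_i)\Big\|^2dt+\sqrt2\,dB_j$$
on a product of spheres. The head supplies the drift, and the background noise in the fake samples supplies the Brownian motion. This noise moves modes out of bad local configurations.

Every mode has norm $R$, although the signal may be shorter. The surplus length is spread over many directions, where it is statistically almost invisible.

## 4 Stability of Wrong Solutions under a Slow Generator

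In [5], both learning rates are of order $1/n$, and a small generator rate helps to stabilize the correct solution. We show that it stabilizes wrong solutions as well, even when the head can distinguish them from the truth.

**Theorem 4.** *Fix $R$, $r$, $m$, $\tau\in(0,1]$, and $\phi$ as in (A.1). There is $c>0$ such that the following holds for any $\gamma\le c/n$, $b\ge1$ and $\lambda\in[1,n]$. Suppose that $W_0$ is uniformly random and*
$$\frac1m\sum_jv_{0,j}=\mathbb E\,x,\qquad\frac1m\sum_jv_{0,j}v_{0,j}^\top=\Sigma .$$
*Then $\max_{k\le n^{4/3}}\|V_k-V_0\|\to0$ in probability.*

For example, let $\mu$ be uniform on $\{\pm Re_1,\pm Re_2\}$, and let $4$ divide $m$. Split the initial modes equally among these four points rotated by $45^\circ$. The slow generator keeps a fixed positive error for $n^{4/3}$ steps. From the same start, the fast generator succeeds in $O(n\log n)$ steps.

## 5 Conclusion

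Simultaneous gradient descent/ascent can learn any bounded signal distribution in high-dimensional Gaussian noise at nearly the optimal statistical cost. The order of the time scales is decisive. A slow generator can fool the discriminator at the level of covariances, after which noise keeps the discriminator away from the relevant directions. A fast generator prevents this.

The guarantee is asymptotic in $n$ for fixed $R$ and $\varepsilon$. We do not estimate how large $n$ must be. That threshold depends on the mixing time of the diffusion in Section 3.2, which may be exponential in a power of $1/\varepsilon$. The proof also uses a known noise level, a growing batch of fake samples, and a strongly regularized head with fixed hidden features. Deep generators and unbounded signals remain open.

# Supplementary Materials

Section S-I shows that the generator follows the discriminator. Sections S-II and S-III prove Theorems 2 and 3, and Section S-IV combines them. The last two sections prove Theorem 4 and Proposition 1.

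*Notation.* Matrix norms are spectral unless marked $F$. Constants may depend on the fixed parameters, but never on $n$, $k$, $\mu$ or the state. We write $\mathbb E_k$ for expectation given the history up to the state at step $k$. In one-step calculations we drop $k$ and mark step $k+1$ by $+$.

We write $Y=O_*(\epsilon_n)$ if $(\mathbb E_k\|Y\|^l)^{1/l}\le C_l\epsilon_n$ for every $l\ge1$. Such bounds multiply, by Hölder's inequality. An event is *negligible* if its probability is $O(n^{-l})$ for every $l$. If $Y=O_*(\epsilon_n)$, then $\{\|Y\|>n^c\epsilon_n\}$ is negligible for each $c>0$.

Each Taylor expansion below has an argument of size $O_*(n^{-c})$ for some $c>0$. It is valid outside a negligible event, and both sides have moments at most polynomial in $n$. Its remainder bound therefore holds in the $O_*$ sense.

## S-I The generator follows the discriminator

Put $s=\tau/n$, $u=W^\top y$, $\tilde u=W^\top\tilde y$, $z_j=W^\top v_j$ and $v_j^\perp=(I-\Pi)v_j$. Let $f(u)=u+\nabla\phi(u)^\top\omega$, and let $\langle\cdot\rangle$ denote the average over the $mb$ fake samples. The updates (5) read
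$$\begin{aligned}
W_+&=\operatorname{Proj}(W+sG),& G&=yf(u)^\top-\langle\tilde yf(\tilde u)^\top\rangle,\\
\omega_+&=(1-s\lambda)\omega+s\big(\phi(u)-\langle\phi(\tilde u)\rangle\big),&&\\
v_{j,+}&=(v_j+\gamma Wg_j)/c_j,& g_j&=\tfrac1b\textstyle\sum_if(\tilde u_{j,i}),
\end{aligned} \tag{S-1}$$
where $c_j=\|v_j+\gamma Wg_j\|/R$. Since $s\lambda\le1$, induction gives $\|\omega_k\|\le2\|\phi\|_\infty/\lambda$. We only consider states satisfying this bound.

We have $G=O_*(\sqrt n)$. Also $G^\top e=O_*(1)$ for every bounded vector $e$ determined by the current state. With $A=W^\top G=O_*(1)$, it follows that
$$(W+sG)^\top(W+sG)=I+s(A+A^\top)+s^2G^\top G=I+O_*(1/n). \tag{S-2}$$
Hence, for such vectors $e$ and $e'$,
$$W_+-W=O_*(n^{-1/2}),\qquad(W_+-W)^\top e=O_*(1/n),\qquad e'^\top(\Pi_+-\Pi)e=O_*(1/n). \tag{S-3}$$
These bounds also hold for $e=v_{j,+}$, which lies in the span of $W$ and $v_j$. So far we have used only $1\le\lambda\le n$ and $b\ge1$.

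From here through Section S-IV, assume (A.1)–(A.3) and let $n$ be large. Put $h=\gamma^2/(2b)$. Then
$$h\asymp n^{-1+\alpha},\qquad\lambda\asymp n^{1/2+\alpha},\qquad\gamma/\lambda=\beta h.$$
The vectors $\zeta_j=b^{-1/2}\sum_iW^\top\tilde a_{j,i}$ are independent standard Gaussians in $\mathbb R^r$, and
$$g_j=z_j+b^{-1/2}\zeta_j+\nabla\bar\phi(z_j)^\top\omega+O_*(\lambda^{-1}b^{-1/2}), \tag{S-4}$$
where the remainder has conditional mean zero.

**Lemma 1.** *Let $k_0=2\lceil n^{1-\alpha/2}\rceil$, and let $\mathcal A_k$ be the event that*
$$\|v_{k,j}^\perp\|\le n^{-\alpha}\quad\text{and}\quad\|U^\top v_{k,j}^\perp\|\le n^{-1/2-\alpha}\qquad\text{for all }j.$$
*Its complement is negligible, uniformly in $k\ge k_0$.*

*Proof.* All estimates are uniform in the starting state, so by the Markov property we may take $k=k_0$. Fix a column and drop its index.

We first show that $\|z\|$ soon reaches $R/2$. Suppose $\|z\|<R/2$. Then $c^2\ge\|v^\perp\|^2/R^2\ge3/4$. Put
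$$\vartheta=c^2-1=(2\gamma z^\top g+\gamma^2\|g\|^2)/R^2.$$
Since $(I-\Pi)v_+=v^\perp/c$,
$$\|W^\top v_+\|^2-\|z\|^2=\|v^\perp\|^2(1-c^{-2})\ge\|v^\perp\|^2(\vartheta-2\vartheta^2).$$
By (S-4), $r\ge2$ and $h=o(\gamma)$,
$$R^2\,\mathbb E_k\vartheta\ge2\gamma\|z\|^2-Ch\|z\|+(2r-o(1))h\ge\gamma\|z\|^2+2h,$$
while $\mathbb E_k\vartheta^2\le C(\gamma^2\|z\|^2+h^2)$. Replacing $W$ by $W_+$ costs $O_*(1/n)=o(h)$, by (S-3). Therefore $\mathbb E_k\|z_+\|^2\ge\|z\|^2+h$.

By optional stopping, the expected time to reach $\|z\|\ge R/2$ is at most $R^2/h$ from any state. Apply Markov's inequality on successive blocks of $\lceil2R^2/h\rceil$ steps. The level is then reached by time $k_0/2$, outside a negligible event.

We next show that $v^\perp$ contracts from that time on. Outside a negligible event, $\|g-z\|\le R/4$ at all steps up to $k_0$. Whenever $\|z\|\ge R/2$, this gives $z^\top g\ge R^2/8$, so $1/c\le1-\gamma/10$. Use the identity
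$$v_+^\perp=v^\perp/c-(\Pi_+-\Pi)v_+$$
and (S-3). Outside another negligible event,
$$\|v_+^\perp\|\le(1-\tfrac\gamma{10})\|v^\perp\|+n^{-1/2+\alpha/2},\qquad\|U^\top v_+^\perp\|\le(1-\tfrac\gamma{10})\|U^\top v^\perp\|+n^{-1+\alpha/2}.$$
The first inequality preserves $\|v^\perp\|\le\sqrt3R/2$, which is equivalent to $\|z\|\ge R/2$. We can thus iterate both inequalities for at least $k_0/2$ steps. This gives the bounds $10n^{-3\alpha/2}$ and $10n^{-1/2-3\alpha/2}$, up to terms smaller than any power of $1/n$. ∎

## S-II Proof of Theorem 2

If $d=0$, then $\|\Sigma\|\le\tau$ and there is nothing to prove. Otherwise put $Q=U^\top W$, $S=QQ^\top$ and $B=\Lambda-3\tau I$. Recall from (7) that $K=(S+\frac\kappa nI)^{-1}$.

**Lemma 2.** *On $\mathcal A_k$,*
$$\mathbb E_kK_+\preceq(I-sB)K(I-sB)+s(2+\tau)\Lambda .$$

*Proof.* **Step 1: the increment of $S$.** Let $G_\perp=(I-\Pi)G$, $F=U^\top G_\perp$ and $\xi=U^\top(I-\Pi)y$. The fake noise contributes $G_0=-\langle(I-\Pi)\tilde a\,f(\tilde u)^\top\rangle$ to $G_\perp$. Given the vectors $\tilde u$, this matrix is a centered Gaussian. Thus
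$$\mathbb E_kG_0=0,\qquad G_0=O_*(\sqrt{n/b}),\qquad U^\top G_0=O_*(b^{-1/2}).$$
On $\mathcal A_k$, using $\|\omega\|=O(n^{-1/2-\alpha})$ and $\|(I-\Pi)y\|^2=n+O_*(\sqrt n)$, we get
$$F=\xi u^\top+U^\top G_0+O_*(n^{-1/2-\alpha}),\qquad\tfrac1nG_\perp^\top G_\perp=uu^\top+O_*(n^{-\alpha}). \tag{S-5}$$

With $\tilde G=G_\perp(I+sA)^{-1}$, we have $W+sG=(W+s\tilde G)(I+sA)$. The span of $W_+$ is therefore that of $W+s\tilde G$, and
$$S_+=(Q+sU^\top\tilde G)(I+s^2\tilde G^\top\tilde G)^{-1}(Q+sU^\top\tilde G)^\top .$$
The first factor is $Q+sF+O_*(n^{-2})$. The middle factor is $I-s^2G_\perp^\top G_\perp+O_*(n^{-2})$.

Define $\Xi=K^{1/2}(S_+-S)K^{1/2}$, $\hat\xi=K^{1/2}\xi$ and $\hat u=K^{1/2}Qu$. Since $\|K^{1/2}Q\|\le1$ and $\|K\|\le n/\kappa$, (S-5) gives
$$\Xi=s(\hat\xi\hat u^\top+\hat u\hat\xi^\top)+\Xi_0+s^2\|u\|^2\hat\xi\hat\xi^\top-s\tau\,\hat u\hat u^\top+O_*(n^{-1-\alpha}). \tag{S-6}$$
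Here $\Xi_0=sK^{1/2}(U^\top G_0Q^\top+QG_0^\top U)K^{1/2}$ is centered and is $O_*(n^{-1/2-\alpha})$. In particular $\Xi=O_*(n^{-1/2})$, and
$$K^{-1/2}K_+K^{-1/2}=(I+\Xi)^{-1}=I-\Xi+\Xi^2+O_*(n^{-3/2}). \tag{S-7}$$

**Step 2: conditional moments.** Put $M=W^\top\Sigma W$. Given $x$, the vectors $u$ and $\xi$ are independent Gaussians with covariances $I_r$ and $I-S$. Hence
$$\mathbb E_k\,\xi u^\top=\Lambda Q-QM,\qquad\mathbb E_k\,uu^\top=M+I,\qquad\mathbb E_k\|u\|^2\xi\xi^\top\succeq r(I-S).$$
Given $x$, both $\|\xi\|^2$ and $\|\hat u\|^2$ have mean at most $R^2+d$. As $\kappa\ge4(R^2+d)^2$,
$$\|\mathbb E_k\Xi^2\|\le4s^2\frac n\kappa(R^2+d)^2+o(s)\le s(\tau+o(1)).$$
Insert these estimates in (S-6) and (S-7), and use $KSK\preceq K$. This yields
$$\frac{\mathbb E_kK_+-K}s\preceq-K(\Lambda S+S\Lambda)K-\frac{\tau r}nK^2+(2+\tau)KQMQ^\top K+(2\tau+o(1))K. \tag{S-8}$$

**Step 3: a linear bound.** Since $SK=I-\frac\kappa nK$, the first two terms on the right of (S-8) equal
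$$-(\Lambda K+K\Lambda)+\tfrac1nK(2\kappa\Lambda-\tau rI)K.$$
By (A.2), $\tau r\ge2\kappa R^2$, so the last term is negative semidefinite.

The remaining eigenvalues of $\Sigma$ are at most $\tau$, so $M\preceq Q^\top\Lambda Q+\tau I$. Thus
$$KQMQ^\top K\preceq(I-\tfrac\kappa nK)\Lambda(I-\tfrac\kappa nK)+\tau K\preceq\Lambda+(\tau+o(1))K.$$
For the last inequality, conjugate the error terms by $K^{-1/2}$. They are small because $\frac\kappa n\|K^{1/2}\Lambda K^{-1/2}\|=O(n^{-1/2})$ and $(\frac\kappa n)^2\|K^{1/2}\Lambda K^{1/2}\|=O(1/n)$.

The total scalar coefficient of $K$ in (S-8) is now at most $5\tau+o(1)\le6\tau$. Hence
$$\mathbb E_kK_+\preceq K-s(BK+KB)+s(2+\tau)\Lambda.$$
Adding $s^2BKB\succeq0$ finishes the proof. ∎

*Proof of Theorem 2.* Off $\mathcal A_k$ we use $K_+\preceq(n/\kappa)I$. Lemmas 1 and 2 give, for $k\ge k_0$,
$$\mathbb EK_{k+1}\preceq(I-sB)\,\mathbb EK_k\,(I-sB)+s(2+\tau)\Lambda+n^{-2}I.$$
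Since $B$ is diagonal, this inequality restricts to the principal block of indices with $\Lambda_\ell\ge6\tau$. We mark this block by a prime. On it,
$$2B_\ell\ge\Lambda_\ell\ge\max\{\tau,\Lambda_{\min}\}.$$
Iterate from $k_0$ to $k\ge N$. The initial term is at most $(n/\kappa)\,n^{-2}e^{o(1)}$. Summing the geometric series,
$$\mathbb EK_k'\preceq\operatorname{diag}\Big(\frac{(2+\tau)\Lambda_\ell}{2B_\ell}\Big)+o(1)I\preceq I+\operatorname{diag}\Big(\frac{\tau(\Lambda_\ell+6)}{\Lambda_\ell}\Big)+o(1)I.$$
From $K+K^{-1}\succeq2I$ we get $I-S\preceq K-I+\frac\kappa nI$. The primed block of $\Sigma^{1/2}\mathbb E(I-\Pi_k)\Sigma^{1/2}$ therefore has norm at most $\tau(R^2+6)+o(1)$.

The complementary diagonal block in $\mathbb R^n$ has norm at most $6\tau$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, which gives the theorem. ∎

## S-III Proof of Theorem 3

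Let $\mathbb S$ be the sphere of radius $R$ in $\mathbb R^r$, and let $\mathsf P(z)=Rz/\|z\|$, with $\mathsf P(0)$ chosen arbitrarily. Put $\theta_{k,j}=\mathsf P(z_{k,j})$. On $\mathcal A_k$ we have $\|\theta_{k,j}-z_{k,j}\|\le n^{-2\alpha}$.

Let $\nu_k$ be the image of $\mu$ under $W_k^\top$. For $\theta\in\mathbb S^m$, define
$$t_k=\int\bar\phi\,d\nu_k,\qquad\Phi(\theta)=\frac1m\sum_j\bar\phi(\theta_j),\qquad\mathcal E_t(\theta)=\|t-\Phi(\theta)\|^2 .$$
The vectors $t_k$ lie in the compact set $\mathcal T$ of all $\int\bar\phi\,d\nu$, where $\nu$ is a probability measure on the $R$-ball of $\mathbb R^r$. The function $\bar\phi$ is smooth, with bounded derivatives of all orders. Applying (S-3) with $e=x$ and integrating over $\mu$ gives
$$t_{k+1}-t_k=O_*(1/n). \tag{S-9}$$

Put $w=\lambda\omega$, which is uniformly bounded. The vector $z_{j,+}$ is a positive multiple of
$$W_+^\top(v_j+\gamma Wg_j)=z_j+\gamma g_j+O_*(1/n).$$
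By (S-4), on $\mathcal A_k$,
$$\theta_{j,+}=\mathsf P\Big(\theta_j+\tilde c_j\big[\sqrt{2h}\,\zeta_j+\beta h\,\nabla\bar\phi(\theta_j)^\top w\big]+O_*(hn^{-\alpha})\Big). \tag{S-10}$$
The scalar $\tilde c_j=R/((1+\gamma)\|z_j\|)=1+o(1)$ is determined by the current state.

**Lemma 3.** *For $k\ge n/2$, $\ \mathbb E\|w_k-t_k+\Phi(\theta_k)\|=o(1)$.*

*Proof.* Let $\rho=s\lambda\asymp n^{-1/2+\alpha}$. By (S-1),
$$w_k=\sum_{l=1}^k\rho(1-\rho)^{l-1}\Big(t_{k-l}-\frac1m\sum_j\bar\phi(z_{k-l,j})+\eta_{k-l}\Big),$$
where the $\eta$'s are bounded martingale differences. Their contribution has $L^2$ norm $O(\sqrt\rho)$. The terms with $l>\rho^{-1}\log n$ contribute $O(1/n)$.

For the remaining $l$, Lemma 1 applies at time $k-l$, so we may replace $z$ by $\theta$ at a cost $o(1)$. By (S-10), the increments of $\theta$ have conditional mean and second moment $O(h)$ on the events $\mathcal A$. Therefore
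$$\mathbb E\|\theta_k-\theta_{k-l}\|^2\le C(lh+l^2h^2)+o(1)=o(1).$$
Finally, $\mathbb E\|t_k-t_{k-l}\|\le Cl/n=o(1)$ by (S-9). ∎

On $\mathbb S^m$, consider the operator $\mathscr L_t=\Delta-\frac{\beta m}2\nabla\mathcal E_t\cdot\nabla$. Let $P^t_T$ be its semigroup at time $T$. Its invariant law is $\pi_t\propto\exp(-\beta m\mathcal E_t/2)$.

We use two standard facts about elliptic diffusions with smooth coefficients on a compact connected manifold [25, 26].

- The function $P_T^t\mathcal E_t(\theta)$ is smooth in $(T,\theta,t)$.
- The transition density at time one is bounded below, uniformly in $t\in\mathcal T$. By Doeblin's theorem, $P_T^t\mathcal E_t(\theta)\to\pi_t(\mathcal E_t)$ as $T\to\infty$, uniformly in $\theta$ and $t$.

**Lemma 4.** *For $k\ge n$, $\ \mathbb E\,\mathcal E_{t_k}(\theta_k)\le\sup_{t\in\mathcal T}\pi_t(\mathcal E_t)+o(1)$.*

*Proof.* Let $\varphi$ be smooth on $\mathbb S^m$, and extend it by composing with $\mathsf P$ in each block. On $\mathbb S^m$, the Euclidean gradient and Laplacian of this extension equal the intrinsic ones. A third-order Taylor expansion of (S-10) gives, on $\mathcal A_l$ and for any $t\in\mathcal T$,
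$$\big|\mathbb E_l\varphi(\theta_{l+1})-\varphi(\theta_l)-h\mathscr L_t\varphi(\theta_l)\big|\le Ch\|\varphi\|_{C^3}\big(\|w_l-t+\Phi(\theta_l)\|+o(1)\big). \tag{S-11}$$

Fix $T$. Let $L=\lceil T/h\rceil=o(n)$ and $t=t_{k-L}$. By Lemma 3 and (S-9), the last factor in (S-11) has expectation $o(1)$ for $k-L\le l<k$.

Put $\varphi_l=P^t_{(k-l)h}\mathcal E_t$. These functions are determined at time $k-L$ and have $C^4$ norms bounded in terms of $T$. They satisfy
$$\varphi_l=\varphi_{l+1}+h\mathscr L_t\varphi_{l+1}+O(h^2).$$
Applying (S-11) to $\varphi_{l+1}$ and using Lemma 1 gives $\mathbb E[\varphi_{l+1}(\theta_{l+1})-\varphi_l(\theta_l)]=o(h)$. Summing over the $L$ steps,
$$\mathbb E\,\mathcal E_t(\theta_k)=\mathbb E\,P^t_{Lh}\mathcal E_t(\theta_{k-L})+o(1).$$
By (S-9), we may replace $t$ by $t_k$ on the left. Now let $n\to\infty$, and then $T\to\infty$. ∎

It remains to relate $\mathcal E_t$ to total variation. In $L^2(\mathcal N(0,I_r))$, define
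$$\Psi_z(e)=\exp(z^\top e-\|z\|^2/2),\qquad\Psi_\nu=\int\Psi_z\,\nu(dz).$$
Then $\Psi_\nu$ is the density of $\nu*\mathcal N(0,I_r)$ relative to $\mathcal N(0,I_r)$. The inner product of $\Psi_z$ and $\Psi_{z'}$ is $e^{z^\top z'}$. For $t=\int\bar\phi\,d\nu$, Assumption (A.1) therefore gives
$$\Big|\mathcal E_t(\theta)-\big\|\Psi_\nu-\tfrac1m\textstyle\sum_j\Psi_{\theta_j}\big\|_2^2\Big|\le4\delta. \tag{S-12}$$

**Lemma 5.** *For every $t\in\mathcal T$, $\ \pi_t(\mathcal E_t)\le\Gamma-4\delta$.*

*Proof.* Write $t=\int\bar\phi\,d\nu$. We construct a law $\nu'$ on $\mathbb S$ that imitates $\nu$.

Draw $z\sim\nu$ and put $\varrho=(R^2-\|z\|^2)^{1/2}$. Draw $\xi$ uniformly from the unit sphere of a hyperplane orthogonal to $z$. Then $z+\varrho\xi\in\mathbb S$. For fixed $z$ and an independent copy $\xi'$,
$$\|\mathbb E_\xi\Psi_{z+\varrho\xi}-\Psi_z\|_2^2=e^{\|z\|^2}\,\mathbb E\big[\cosh(\varrho^2\xi^\top\xi')-1\big]\le e^{R^2}\,\mathbb E(\xi^\top\xi')^2=\frac{e^{R^2}}{r-1}.$$

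Next, move to a uniform point of $\mathbb S$ within Euclidean distance $r^{-1/2}$ of $z+\varrho\xi$, and let $\nu'$ be the resulting law. For $\theta,\theta'\in\mathbb S$ we have $\|\Psi_\theta-\Psi_{\theta'}\|_2^2\le e^{R^2}\|\theta-\theta'\|^2$. Hence
$$\|\Psi_\nu-\Psi_{\nu'}\|_2^2\le\frac{4e^{R^2}}{r-1}.$$
Replacing $\nu'$ by $m$ independent samples adds a variance of at most $e^{R^2}/m$. By (S-12),
$$\nu'^{\otimes m}(\mathcal E_t)\le e^{R^2}\Big(\frac4{r-1}+\frac1m\Big)+4\delta .$$

The sphere is covered by at most $(3R\sqrt r)^r$ caps of radius $r^{-1/2}$. Thus the density of $\nu'$ relative to the uniform law $\sigma$ is at most $(3R\sqrt r)^r$.

The Gibbs law $\pi_t$ minimizes $\pi\mapsto\frac{\beta m}2\pi(\mathcal E_t)+\mathrm{KL}(\pi\|\sigma^{\otimes m})$. Comparing it with $\nu'^{\otimes m}$ gives
$$\pi_t(\mathcal E_t)\le\nu'^{\otimes m}(\mathcal E_t)+\frac{2r}\beta\log(3R\sqrt r)\le\Gamma-4\delta.\qquad∎$$

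*Proof of Theorem 3.* On $\mathcal A_k$, replacing each $v_{k,j}$ by $W_k\theta_{k,j}$ changes $q_k$ by $o(1)$ in total variation. The resulting law and $p_{\Pi_k}$ have the same independent Gaussian factor orthogonal to $W_k$. By the Cauchy–Schwarz inequality and (S-12),
$$\mathrm{TV}(p_{\Pi_k},q_k)\le\tfrac12\big(\mathcal E_{t_k}(\theta_k)+4\delta\big)^{1/2}+o(1).$$
Take expectations, and apply Jensen's inequality and Lemmas 1, 4 and 5. ∎

## S-IV Proof of Theorem 1 and Corollary 1

**Lemma 6.** *For a random orthogonal projection $\Pi$,*
$$\mathbb E\,\mathrm{TV}(p,p_\Pi)^2\le\tfrac14d_*\big\|\Sigma^{1/2}\,\mathbb E(I-\Pi)\,\Sigma^{1/2}\big\|.$$

*Proof.* Let $\psi$ be the density of $p$ relative to $\mathcal N(0,I_n)$. Then $\nabla\log\psi(y)=\hat x(y):=\mathbb E[x\mid y]$. The density of $p_\Pi$ is the Gaussian average of $\psi$ over $\ker\Pi$.

The Gaussian logarithmic Sobolev inequality [26] states that $\operatorname{Ent}(\psi)\le\frac12\mathbb E[\|\nabla\psi\|^2/\psi]$. Apply it on each translate of $\ker\Pi$. Together with Pinsker's inequality, it gives
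$$\mathrm{TV}(p,p_\Pi)^2\le\tfrac12\mathrm{KL}(p\|p_\Pi)\le\tfrac14\operatorname{tr}\big((I-\Pi)H\big),\qquad H=\mathbb E\,\hat x\hat x^\top\preceq\Sigma.$$
Write $H=\Sigma^{1/2}\tilde H\Sigma^{1/2}$, where $0\preceq\tilde H\preceq I$ is supported on the range of $\Sigma$. It suffices to prove $\operatorname{tr}\tilde H\le d_*$. The bound by the rank is immediate.

For the other bound, let $\chi_1,\chi_2,\dots$ be the coordinates of $\Sigma^{-1/2}x$ in an orthonormal basis of that range. These functions are orthonormal in $L^2(\mu)$. Bessel's inequality and then Jensen's inequality give
$$\operatorname{tr}\tilde H=\mathbb E\sum_i\mathbb E[\chi_i\mid y]^2\le\iint\frac{p(y\mid x)^2}{p(y)}\,dy\,\mu(dx)\le\iiint\frac{p(y\mid x)^2}{p(y\mid x')}\,dy\,\mu(dx)\,\mu(dx').$$
The innermost integral equals $e^{\|x-x'\|^2}\le e^{4R^2}$. ∎

For large $n$ we have $N\ge n$. Theorem 1 now follows from
$$\mathrm{TV}(p,q_k)\le\mathrm{TV}(p,p_{\Pi_k})+\mathrm{TV}(p_{\Pi_k},q_k),$$
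Lemma 6, and Theorems 2 and 3.

With the choices in Corollary 1, the first term of (6) is at most $\varepsilon/2$, and $\Gamma\le\varepsilon^2/2$. The right side of (6) is thus below $\varepsilon$ for large $n$. ∎

## S-V Proof of Theorem 4

In this section, let the columns of $U$ be an orthonormal basis of the span of $V_0$. This span is the range of $\Sigma$, so it contains $x$ almost surely. Put
$$\epsilon=n^{-2/5},\qquad Z_k=V_k-V_0,\qquad X_k=\|W_k^\top U\|_F,\qquad Y_k=\|W_k^\top Z_k\|_F.$$
Stop the process when one of the following first fails:
$$X_k\le\epsilon,\qquad Y_k\le c_1\epsilon,\qquad\|\omega_k\|\le C_1\epsilon,\qquad\|Z_k\|_F\le n^{-1/20}. \tag{S-13}$$
We will choose $C_1$, then $c_1\le1$, then $c\le1$. Other constants do not depend on $c_1$ or $c$. Initially $\mathbb EX_0^2\le mr/n$, and the other three quantities vanish.

All one-step estimates below hold before the stopping time. In that range, $W^\top x$ and all $z_j$ are $O(\epsilon)$. We bound stopped martingale sums by Burkholder's inequality in every $L^l$, which permits a union bound over $k\le n^{4/3}$.

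**The head.** We have $\|\mathbb E_k[\phi(u)-\langle\phi(\tilde u)\rangle]\|\le C_0\epsilon$, with $C_0$ depending only on $R$ and $\phi$. Unrolling (S-1) bounds $\|\omega_k\|$ by $C_0\epsilon/\lambda$ plus a martingale sum of size $O(\sqrt{s/\lambda})=O(n^{-1/2})$. With $C_1=C_0+1$, the third condition in (S-13) fails only on a negligible event.

**The generator.** Its increments are $O_*(1/n)$. Since $\mathbb E_kg_j=O(\epsilon)$, their conditional means are $O(c\epsilon/n+n^{-2})$. Over $n^{4/3}$ steps, the drift sums to $O(n^{-1/15})$ and the martingale part has size $O(n^{-1/3})$. The fourth condition therefore also fails only on a negligible event.

**The overlaps.** Put $\psi=\omega^\top\bar\phi$. Gaussian integration by parts gives
$$\begin{aligned}
\mathbb E_kG={}&\Big(\Sigma-\frac1m\sum_jv_jv_j^\top\Big)W+\Big(\mathbb E_k\,x\nabla\psi(W^\top x)^\top-\frac1m\sum_jv_j\nabla\psi(z_j)^\top\Big)\\
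&+W\Big(\mathbb E_k\nabla^2\psi(W^\top x)-\frac1m\sum_j\nabla^2\psi(z_j)\Big).
\end{aligned}$$
We bound the three terms in turn.

- The second moments match initially, so the first term is $-\frac1m(ZV_0^\top W+VZ^\top W)=O(Y)+o(\epsilon)$.
- The means match initially, so expanding $\nabla\psi$ at zero shows that the second term is $O(\|\omega\|(\|Z\|+\epsilon))=o(\epsilon)$.
- The third term is $O(\|\omega\|\epsilon)=o(\epsilon)$.

Thus $\|\mathbb E_kG\|\le(Cc_1+o(1))\epsilon$.

The term $(I-\Pi)a\,f(u)^\top$ of $G$ is centered given $x$, $u$ and the fake samples, which determine the rest of $G$. Consequently,
$$\mathbb E_kG^\top G\succeq(n-r)\,\mathbb E_kf(u)f(u)^\top\succeq(1-o(1))\,nI.$$

For $D=U$ or $D=Z_k$, (S-2) gives
$$\|W_+^\top D\|_F^2=\|W^\top D\|_F^2+2s\operatorname{tr}\big(D^\top W(G^\top-AW^\top)D\big)-s^2\|GW^\top D\|_F^2+O_*(n^{-2}).$$
The update of $V$ adds at most $(Cc+o(1))\epsilon^2/n$ to $\mathbb E_kY_+^2$, by (S-3) and the generator estimates above. Since $\|Z_k\|=o(1)$, we obtain
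$$\begin{aligned}
\mathbb E_kX_+^2&\le\Big(1-\frac{\tau^2}{2n}\Big)X^2+(Cc_1+o(1))\frac{\epsilon^2}n,\\
\mathbb E_kY_+^2&\le\Big(1-\frac{\tau^2}{2n}\Big)Y^2+(Cc+o(1))\frac{\epsilon^2}n.
\end{aligned}$$
Choose $c_1$ so that $2Cc_1/\tau^2\le1/4$, and then $c$ so that $2Cc/\tau^2\le c_1^2/4$.

The increments of $X^2$ and $Y^2$ are $O_*(\epsilon/n)$. When the two recursions are unrolled, the discounted martingale sums therefore have size $O(\epsilon/\sqrt n)=O(\epsilon^2n^{-1/10})$. With probability tending to one, $X_k^2\le\epsilon^2/2$ and $Y_k^2\le c_1^2\epsilon^2/2$ for all $k\le n^{4/3}$ up to and including the stopping time.

Hence, with probability tending to one, no condition in (S-13) fails by time $n^{4/3}$. The last of these conditions gives the theorem. ∎

## S-VI Proof of Proposition 1

Let $d=\lfloor(1000\varepsilon)^{-2}\rfloor$, so that $n\ge10^6d$. For $U\in\mathbb R^{n\times d}$ with orthonormal columns, let $x=U\sigma/\sqrt d$ with $\sigma$ uniform on $\{\pm1\}^d$. Let $p_U$ be the resulting data law and $\psi_U$ its density relative to $\mathcal N(0,I_n)$. Function norms below refer to this Gaussian measure.

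**Separation.** For independent signals $x,x'$ built from $U,U'$,
$$\mathbb E\big[(\psi_U-1)(\psi_{U'}-1)\big]=\mathbb E\cosh(x^\top x')-1,\qquad\mathbb E(x^\top x')^2=\frac{\|U^\top U'\|_F^2}{d^2}.$$
Since $t^2/2\le\cosh t-1\le t^2$ on $[-1,1]$, we have $\frac1{2d}\le\|\psi_U-1\|_2^2\le\frac1d$. If $\|U^\top U'\|_F^2\le d/4$, the same bounds give $\|\psi_U-\psi_{U'}\|_2^2\ge\frac1{2d}$.

By Gaussian hypercontractivity [26], the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. It maps the density for the signal $\sqrt3x$ to $\psi_U$. Hence
$$\|\psi_U-1\|_4^2\le\frac{\cosh3-1}d\le\frac{10}d.$$
Hölder's inequality $\|g\|_1\ge\|g\|_2^3/\|g\|_4^2$ now gives
$$\mathrm{TV}(p_U,p_{U'})\ge\frac1{240\sqrt d}\qquad\text{whenever }\|U^\top U'\|_F^2\le d/4.$$

**Packing.** A $1$-Lipschitz function on $SO(n)$, with the Frobenius metric, exceeds its mean by $t$ with probability at most $e^{-(n-2)t^2/24}$ [27, Theorem 5.17]. For uniform $U$ and fixed $U'$, the function $\|U^\top U'\|_F$ is $1$-Lipschitz, with mean at most $d/\sqrt n\le\sqrt d/4$. It therefore exceeds $\sqrt d/2$ with probability at most $e^{-nd/400}$. A maximal family with pairwise $\|U^\top U'\|_F^2\le d/4$ thus has at least $e^{nd/400}$ members.

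**Information.** We have $\mathrm{KL}(p_U\|\mathcal N(0,I_n))\le\|\psi_U-1\|_2^2\le1/d$. So $N'$ samples carry at most $N'/d$ nats about a uniformly chosen member of the family.

If $N'\le nd^2/1600$, Fano's inequality shows that every test errs with probability at least $1/2$. Every estimator then has worst-case expected error at least $1/(960\sqrt d)>\varepsilon$. Since $d\ge(1000\varepsilon)^{-2}/2$, the proposition follows. ∎
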